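# Predict-then-Optimize with Unstable Autoregressive Costs: Minimax Regret and the Value of Decision Awareness

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing arguments give risk bounds for predict-then-optimize (PTO) on time series, but they do not apply when the system generating the costs is unstable. We study linear decisions over a compact convex set $S\subset\mathbb R^d$, $d\ge2$. The costs follow an unknown autoregression with standard Gaussian noise, bounded coefficients and spectral radius at most $e^h$, where $0\le h\le1$.

For fixed dimension and fixed order $l\ge2$, we determine the minimax regret over $n$ rounds, for every $S$ and $h$, up to a factor $O(\sqrt{\log n})$. For fixed $h>0$, the long-run minimax regret per round has the order of $\sqrt h$ times the length of the longest segment in the boundary of $S$. It therefore vanishes if and only if $S$ is strictly convex.

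We then show that decision-aware learning can be necessary even when the model is correct. For first-order one-factor autoregressions and any full-dimensional polytope, a decision-aware method has regret $O(\sqrt n\log n)$. Every forecaster that is not told the orientation of the polytope has regret $\Omega(nh)$ for some orientation and system.

## 1 Introduction

In PTO, a decision maker forecasts the cost vector of an optimization problem and acts on the forecast. Elmachtoub and Grigas [1] proposed judging a forecast by the cost of the resulting decision, which is the Smart Predict-then-Optimize (SPO) loss. Liu and Grigas [2] calibrated its surrogate SPO+ on polyhedra and on strongly convex level sets. Liu, Xu, He and Fang [3] carried these bounds to autoregressive forecasts of a stationary $\beta$-mixing process. They point out that mixing is lost for unstable systems and ask for an analysis without it. They also ask how to use the whole history.

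Much is known about estimating and forecasting such systems. Least squares learns marginally stable systems without mixing [4] and forecasts them with polylogarithmic squared-error regret [5, 6]; see [7] for nonstochastic noise. Explosive roots can be estimated at an exponential rate [8, 9], although the resulting forecast error need not vanish [10]. These results concern parameters or predictions. They do not say whether good *decisions* can be learned when costs grow.

A second question is whether the forecaster needs to know the optimization problem. With independent data and a correct model, estimating first and optimizing afterwards compares favorably with integrated learning, both in rates [11] and in asymptotic stochastic dominance [12]. Related comparisons for autocorrelated data appear in [13]. The usual argument for decision-aware learning is therefore misspecification.

We address both questions for Gaussian autoregressions with bounded coefficients.

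- For order $l\ge2$, we give one formula for the minimax regret, tight up to $O(\sqrt{\log n})$. It covers every compact convex region and every spectral radius bound in $[1,e]$. Ridge least squares attains it. With logarithmic memory and one more logarithmic factor, the same method competes with the full-history predictor of a hidden-state system whose filter is stable.
- For order $l\ge2$ and fixed $h>0$, sublinear regret is possible exactly on strictly convex regions. In [3], the shape of the region affects the rate. Here it decides whether learning is possible.
- For one-factor autoregressions on polytopes, decision-aware learning achieves $O(\sqrt n\log n)$ regret. On full-dimensional polytopes, all decision-blind forecasters have worst-case regret $\Omega(nh)$, although the model is correct.

Section 2 formulates the problem, Section 3 gives the algorithms and Section 4 states the results. Section 5 explains the hard instances and Section 6 concludes. All proofs are in the appendices.

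**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We set $\operatorname{sign}(0)=1$ and assume $n\ge3$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the dimension $d$, the order $l$ and the coefficient bound $L$.

## 2 Preliminaries and Problem Formulation

### 2.1 The SPO Framework

Let $S\subset\mathbb R^d$, $d\ge2$, be compact and convex, scaled to have diameter one. Put
$$z^*(y)=\min_{w\in S}y^\top w,\qquad r(y,w)=y^\top w-z^*(y).$$
A fixed measurable oracle $w^*(y)$ returns a minimizer, which is a vertex when $S$ is a polytope. The SPO loss is $\ell_{SPO}(\hat y,y)=r(y,w^*(\hat y))$.

### 2.2 A Modulus for Calibration

**Definition 1** (Flatness). For orthonormal $v,u$ and $\delta>0$, let
$$\psi_{v,u}(\delta)=\frac{2z^*(v)-z^*(v+\delta u)-z^*(v-\delta u)}{\delta},\qquad \psi_S(\delta)=\max_{v,u}\psi_{v,u}(\delta).$$
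Let $F_S$ be the length of the longest segment in the boundary of $S$ in $\mathbb R^d$. We call $S$ *strictly convex* if $F_S=0$.

The function $\psi_S$ is a normalized version of the classical modulus of smoothness [14], applied to the support function. Strict convexity means that every nonzero cost vector has a unique minimizer. Polytopes have $F_S>0$, and sets with empty interior have $F_S=1$.

### 2.3 Unstable Autoregressive Processes

**Assumption 1.** The costs satisfy
$$y_t=\mu_t+\xi_t,\qquad \mu_t=\sum_{i=1}^lM_iy_{t-i},$$
where $\xi_1,\xi_2,\dots$ are independent $\mathcal N(0,I_d)$ vectors and $y_t=\xi_t=0$ for $t\le0$.

Fix $L\ge4$ and let $h\in[0,1]$.

**Definition 2.** The class $\mathcal A(l,h)$ consists of the systems with $\|[M_1,\dots,M_l]\|\le L$ whose companion matrix has spectral radius at most $e^h$.

**Definition 3.** The *one-factor* class $\mathcal F(h)$ consists of the first-order systems with spectral radius at most $e^h$ and
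$$M_1=aI_d+bf^\top,\qquad |a|\le1,\quad\|b\|\le L,\quad\|f\|=1 .$$

In a one-factor system, each cost responds to its own last value and to one common index. All of $a,b,f$ are unknown.

### 2.4 Problem Formulation

In round $t$, a learner chooses $w_t\in S$ using $y_{1:t-1}$ and private randomness. It then observes $y_t$. Its regret against the decision maker who knows the system is
$$\mathrm{Reg}_n=\sum_{t=1}^n\mathbb E\,r(\mu_t,w_t).$$
If $w_t=w^*(\hat y_t)$, this equals the cumulative excess SPO risk $\sum_t\mathbb E[\ell_{SPO}(\hat y_t,y_t)-\ell_{SPO}(\mu_t,y_t)]$.

**Problem 1.** Determine $\mathrm{Reg}^*_n(S,h)=\inf_{\text{learners}}\sup_{\mathcal A(l,h)}\mathrm{Reg}_n$.

To compare methods, let the feasible region be $OS$ for a rotation $O$, with oracle $y\mapsto Ow^*(O^\top y)$. A forecaster is *decision-blind* if it computes $\hat y_t$ without knowing $O$ and passes it to this oracle. It may know $S$, $n$ and the system class, and it may randomize. Least squares, maximum likelihood and Bayesian predictive means are examples.

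**Problem 2.** Can a decision-blind forecaster always match a learner who knows the feasible region?

## 3 Proposed Algorithms

**Least Squares Autoregression.** Let $x_t=(y_{t-1}^\top,\dots,y_{t-l}^\top)^\top$. The standard ridge method is
$$\hat M_t=\arg\min_M\Big\{\|M\|_F^2+\sum_{s\le t}\|y_s-Mx_s\|^2\Big\},\qquad \hat y_t=\hat M_{t-1}x_t,\qquad w_t=w^*(\hat y_t).\tag{1}$$
It does not use $h$ or $L$.

**SPO-based Autoregressive Method.** For a polytope, we compare vertices in pairs. A rough forecast settles the clear comparisons. For close comparisons, we aggregate autoregressive rules according to their realized decision costs. These rules take the observed cost difference of the two vertices as an input, so they depend on $S$.

Let $C_0=C_0(d,L)$ be a large constant and $B=C_0\sqrt{\log n}$. The set $\mathcal E$ of *experts* consists of all pairs $(\tilde a,\theta)$ with
$$\tilde a\in n^{-2}\mathbb Z\cap[-1,1],\qquad \theta\in2^j\big(n^{-3}\mathbb Z^d\cap[-1,1]^d\big)\ \text{ for some integer } |j|\le C_0n .$$
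Thus $\log|\mathcal E|\le C\log n$. Put $\nu=(6B)^{-1}\sqrt{8\log|\mathcal E|/n}$.

> **Algorithm 1: Pairwise SPO Autoregression**
>
> For each pair of vertices, start every expert with score zero. In round $t$:
>
> 1. Choose $\alpha\in[-L-2,L+2]^2$ minimizing $\|y_{t-1}-\alpha_1y_{t-2}-\alpha_2y_{t-3}\|$. Set $\tilde y_t=\alpha_1y_{t-1}+\alpha_2y_{t-2}$.
> 2. For each pair $w,w'$, in a fixed order, put $u=(w-w')/\|w-w'\|$. Expert $(\tilde a,\theta)$ votes $\operatorname{sign}(\tilde a\,u^\top y_{t-1}+\theta^\top y_{t-1})$.
>    - If $|u^\top\tilde y_t|>B$, set $s_t=\operatorname{sign}(u^\top\tilde y_t)$.
>    - Otherwise call the round *close* for this pair. Let $s_t$ be the vote of an expert drawn with probability proportional to $\exp(\nu\cdot\text{score})$.
>
>    Vertex $w'$ wins if $s_t=1$, and $w$ wins otherwise.
> 3. Play the winner of a knockout tournament among the vertices.
> 4. Observe $y_t$ and, for each close pair, clip $u^\top y_t$ to $[-3B,3B]$. Add this value times the expert's vote to each expert's score.

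Up to clipping, scaling and a common additive term, a score is the negative SPO loss of the two-vertex problem. The aggregation rule is exponential weighting [15], and tournament reductions are standard in cost-sensitive classification [16].

## 4 Regret Bounds and Calibration Results

We first calibrate forecast error against decision error in both directions.

**Lemma 1** (Calibration).

(a) Each $\psi_{v,u}$ is nondecreasing with values in $[0,1]$. Moreover $\lim_{\delta\downarrow0}\psi_S(\delta)=F_S$, and some pair $v,u$ has $\psi_{v,u}(\delta)\ge F_S$ for all $\delta$.

(b) Always $r(\mu,w^*(\mu+e))\le\|e\|$. If $0<\|e\|\le\|\mu\|/2$, then
$$r(\mu,w^*(\mu+e))\le\|e\|\,\psi_S\big(2\|e\|/\|\mu\|\big).$$

(c) If $s,s',m,m'>0$ and $\min\{m/s,m'/s'\}\ge\delta$, then every $w\in S$ satisfies
$$r(sv+mu,w)+r(s'v-m'u,w)\ge\min\{m,m'\}\,\psi_{v,u}(\delta).$$

The benefit of curvature for costs away from zero is familiar from [2, 17]. The feature particular to autoregression is that the regressors are past costs. Large regressors keep the forecast error from vanishing, but they also make $\|\mu_t\|$ large, which reduces the harm of that error. Theorem 1 gives the balance between these effects.

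### 4.1 Minimax Regret without Stability

Define
$$K_n(S,h)=\log n+\sum_{k=1}^{\lfloor nh\rfloor}\psi_S(e^{-k})^2 .$$

**Theorem 1** (Minimax Regret). Let $d,l\ge2$. For every $S$, every $h\in[0,1]$ and every $n\ge3$,
$$c\sqrt{\frac{nK_n(S,h)}{\log n}}\ \le\ \mathrm{Reg}_n^*(S,h)\ \le\ C\sqrt{nK_n(S,h)} .$$
Method (1) attains the upper bound, also when $l=1$. In addition, for an absolute constant $k_0$,
$$\mathrm{Reg}^*_n\ge c\sqrt n,\qquad \mathrm{Reg}_n^*\ge c\sqrt{nk}\;\psi_S(e^{-k})\quad\text{for all integers } k\in[k_0\log n,\ nh].\tag{2}$$

The lower bounds apply to every learner, including those trained with the SPO or SPO+ loss.

The upper bound extends to costs whose best forecast depends on the whole history. Consider a system in innovation form,
$$\chi_{t+1}=A\chi_t+G\xi_t,\qquad y_t=H\chi_t+\xi_t,\qquad\chi_1=0,\tag{3}$$
with hidden state $\chi_t\in\mathbb R^p$ and noise as in Assumption 1. Here $\mu_t=H\chi_t=\mathbb E[y_t\mid y_{1:t-1}]$.

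**Theorem 2** (Hidden States). Suppose $\|A\|,\|G\|,\|H\|\le L$. Suppose that $A$ has spectral radius at most $e^h$ and $A-GH$ has spectral radius at most $\gamma\in(0,1)$. Then method (1) with a suitable memory $l=O(\log n)$ has
$$\mathrm{Reg}_n\le C\log n\,\sqrt{nK_n(S,h)} .$$
The constants depend only on $d,p,L,\gamma$.

### 4.2 Different Feasible Regions

**Corollary 1** (Learnability). Let $d,l\ge2$ and fix $h\in(0,1]$. Then
$$cF_S\sqrt h\le\liminf_{n\to\infty}\frac{\mathrm{Reg}^*_n}{n}\le\limsup_{n\to\infty}\frac{\mathrm{Reg}^*_n}{n}\le CF_S\sqrt h .$$
In particular, $\mathrm{Reg}_n^*=o(n)$ if and only if $S$ is strictly convex.

Indeed, Lemma 1(a) gives $K_n/n\to hF_S^2$, and the lower bound is (2) with $k=\lfloor nh\rfloor$.

**Polyhedral Sets.** For a fixed polytope, the minimax regret has exact order $n\sqrt h$ once $nh\ge C\log n$. The hard system need not depend on the horizon, and one unknown scalar is enough.

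**Theorem 3** (Almost Every Growth Rate). Let $F_S>0$ and $h\in(0,1]$. There is a family in $\mathcal A(2,h)$, indexed by its explosive root $\rho\in[1+h/4,1+h/2]$, with the following property. Every learner satisfies
$$\limsup_{n\to\infty}\mathrm{Reg}_n/n\ge cF_S\sqrt h$$
for Lebesgue-almost every $\rho$.

**Strongly Convex Level Sets.** For the level sets of smooth strongly convex functions considered in [2, 3], there is a constant $\kappa_S$ with
$$\|w^*(y)-w^*(y')\|\le\kappa_S\big\|y/\|y\|-y'/\|y'\|\big\|$$
for nonzero $y,y'$ [2, Section 4]. Inequality (5) below then gives $\psi_S(\delta)\le2\kappa_S\delta$. The minimax regret lies between $c\sqrt n$ and $C_S\sqrt{n\log n}$, uniformly in $h\in[0,1]$.

**Intermediate Sets.** For every $\alpha\in(0,1/2)$ there is a planar region with minimax regret $\Theta(n^{1-\alpha})$ for each fixed $h>0$. Appendix A gives the construction.

### 4.3 Decision-Aware and Decision-Blind Learning

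On the full class $\mathcal A(l,h)$ with $l\ge2$, knowing $S$ gains at most a factor $O(\sqrt{\log n})$ over (1). On the one-factor class, it can reduce linear regret to nearly $\sqrt n$.

**Theorem 4** (Separation under a Correct Model). Let $S$ be a polytope with $V$ vertices.

(a) On every rotation of $S$ and every system in $\mathcal F(h)$, Algorithm 1 has
$$\mathrm{Reg}_n\le CV^2\sqrt n\log n,$$
where $C$ does not depend on $h$. Every learner has worst-case regret at least $c\sqrt n$ on this class.

(b) Suppose $S$ has nonempty interior and $h>0$. There are $c_S>0$ and $n_S$, depending only on $S$, such that the following holds for $n\ge n_S$. Every decision-blind forecaster has
$$\mathrm{Reg}_n\ge c_S\,nh$$
for some rotation of $S$ and some system in $\mathcal F(h)$.

For method (1), the bound in (b) holds on $S$ itself, with one system that does not depend on $n$.

## 5 Illustrative Examples

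**A Common Price Trend.** Let $v,u$ be orthonormal and regard $\pi_t=v^\top y_t$ as a price index. Define its *cycle* as $g_t=\pi_t-\rho\pi_{t-1}$, and let
$$\mu_{t+1}=\big(\rho\pi_t+(1-\eta)g_t\big)v+\eta g_t\,u,\tag{4}$$
where $\rho-1$ and $\eta$ have order $h$. The index grows at rate $\rho$. The cycle is stable and drives relative prices in direction $u$.

If $v$ is proportional to the all-ones vector, the index has no effect on the optimal choice in a simplex, assignment or spanning tree problem. Only the cycle matters, and someone who knows $\rho$ can compute it exactly. The data determine $\rho$ only to accuracy of order $\eta\rho^{-t}$, while $\pi_t$ has order $\rho^t\eta^{-3/2}$. The uncertainty in $g_t$ therefore stays of order $\eta^{-1/2}$, which is the size of the cycle itself. This resembles the unreliability of real-time trend and cycle estimates documented in [18].

**Why a Blind Forecast Fails.** Take a square rotated by an angle $\varphi$. Let costs grow along one of its axes and have autoregressive coefficient $-1/2$ along the other. Suppose that $y_t$ points between two angles $\varphi<\varphi'$ that the data cannot distinguish.

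Under $\varphi$, a correct decision requires a forecast with angle in $[\varphi-\pi/2,\varphi]$. Under $\varphi'$, it requires an angle in $[\varphi',\varphi'+\pi/2]$. No forecast meets both requirements. A learner who sees the square simply reads off the relevant coordinate of $y_t$.

## 6 Conclusions and Future Directions

For Gaussian autoregressions of order at least two, the flatness of the feasible region determines the price of instability. Strict convexity permits sublinear regret, while a boundary segment forces linear regret at any fixed explosive growth rate. In the one-factor model, using the feasible region during learning restores sublinear regret on polytopes.

Three questions remain. One is to close the $\sqrt{\log n}$ gap in Theorem 1. Another is to characterize the system classes on which decision awareness helps. The third is whether a convex surrogate can attain the guarantee of Algorithm 1.

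## A Calibration Results

**Proof of Lemma 1.** (a) The numerator of $\psi_{v,u}$ is convex and even in $\delta$, and it vanishes at zero. Hence $\psi_{v,u}$ is nonnegative and nondecreasing. With $w_\pm=w^*(v\pm\delta u)$, we have $z^*(v\pm\delta u)\ge z^*(v)\pm\delta u^\top w_\pm$. Therefore
$$\psi_{v,u}(\delta)\le\|w_+-w_-\|\le1.\tag{5}$$

Let $\delta\downarrow0$, choose maximizing pairs $v,u$, and pass to a subsequence on which $v,w_+,w_-$ converge. The limits of $w_\pm$ minimize the same unit cost vector, so the segment joining them lies in the boundary. Thus $\lim\psi_S$ is at most the length of some boundary segment.

Conversely, a boundary segment $[w,w']$ lies in a supporting hyperplane at its midpoint, so it minimizes some unit vector $v$. Take $u=(w'-w)/\|w'-w\|$. Bounding $z^*(v+\delta u)$ using $w$ and $z^*(v-\delta u)$ using $w'$ gives $\psi_{v,u}(\delta)\ge\|w-w'\|$. This proves (a), including the existence of a longest segment.

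(b) Put $\hat w=w^*(\mu+e)$. Its optimality gives $r(\mu,\hat w)\le e^\top(w^*(\mu)-\hat w)\le\|e\|$.

For the second claim, let $v=(\mu+e)/\|\mu+e\|$ and write $\mu=sv+mu$, with $u\perp v$ a unit vector and $m\ge0$. Then $m\le\|e\|$. Also $s>0$, so $s\ge\|\mu\|-m\ge\|\mu\|/2$. If $m=0$, the regret is zero. Otherwise, since $\hat w$ minimizes $v$,
$$r(\mu,\hat w)\le r(sv+mu,\hat w)+r(sv-mu,\hat w)=m\,\psi_{v,u}(m/s).$$
Monotonicity finishes the proof.

(c) The function $J(x)=r(v+xu,w)$ is convex and nonnegative. For $x,x'\ge\delta$,
$$\frac{J(x)}x+\frac{J(-x')}{x'}\ge\frac{J(\delta)-J(0)}\delta+\frac{J(-\delta)-J(0)}\delta=\psi_{v,u}(\delta).$$
Take $x=m/s$ and $x'=m'/s'$. By homogeneity, the left side is $r(sv+mu,w)/m+r(s'v-m'u,w)/m'$. ∎

**Construction of the intermediate sets.** Let $E_j=\{w\in\mathbb R^2:e^{2j}w_1^2+w_2^2\le1\}$. Let $S$ be the Minkowski sum $\sum_{j\ge1}j^{-1-\alpha}E_j$, rescaled to diameter one. Each $\psi_{v,u}$ is additive under Minkowski sums.

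The support function of $E_j$ is $(e^{-2j}y_1^2+y_2^2)^{1/2}$. Its Hessian has norm at most $e^j$ on $\|y\|\ge1$, so $\psi_{E_j}(\delta)\le C\min\{1,\delta e^j\}$. For $v=(1,0)$, $u=(0,1)$ and $\delta\ge e^{-j}$, its modulus $\psi_{v,u}(\delta)$ is at least $2(\sqrt2-1)$. Summing over $j$ gives $\psi_S(e^{-k})=\Theta(k^{-\alpha})$. The upper bound in Theorem 1, and (2) with $k=\lfloor nh\rfloor$, now give $\Theta(n^{1-\alpha})$.

## B Upper Bounds for Least Squares

In both Assumption 1 and (3), we have $y_t=\sum_{j<t}\Psi_j\xi_{t-j}$ for fixed matrices with $\Psi_0=I_d$. Hence $R_t=\|y_t\|_{L^2}$ is nondecreasing, and $\mu_t$ is centered Gaussian with $\mathbb E\|\mu_t\|^2=R_t^2-d$.

In the next lemma, constants depend only on $d$ and $C_1$. Steps 1 and 2 use the potential argument of [19] and the Cayley–Hamilton device of [5, 6].

**Lemma 2.** Suppose $l\le C_1\log n$ and the following hold.

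1. $\mu_t=Mx_t+b_t$, where $M$ is deterministic and $\|M\|_F^2+\sum_{t\le n}\mathbb E\|b_t\|^2\le C_1$.
2. $x_t=\sum_{i\ge1}\alpha_ix_{t-i}+\zeta_t$, where the scalars satisfy $\sum_i|\alpha_i|\le C_1$ and $\zeta_t$ is centered Gaussian with $\mathbb E\|\zeta_t\|^2\le C_1l$.
3. $\log R_n\le nh+C_1\log n$.

Then method (1) has $\mathrm{Reg}_n\le Cl\sqrt{nK_n(S,h)}$.

*Proof.* Define
$$V_t=I+\sum_{s\le t}x_sx_s^\top,\quad\lambda_t=x_t^\top V_{t-1}^{-1}x_t,\quad e_t=\hat y_t-\mu_t,\quad a_t=\mathbb E\frac{\|e_t\|^2}{1+\lambda_t}.$$

*Step 1: forecast error is controlled by growth.* Adding observation $s$ increases the minimum value in (1) by $\|y_s-\hat y_s\|^2/(1+\lambda_s)$. Comparing the minimum with the value at $M$ gives
$$\sum_{s\le t}\frac{\|\xi_s-e_s\|^2}{1+\lambda_s}\le\|M\|_F^2+\sum_{s\le t}\|\xi_s+b_s\|^2 .$$
The noise $\xi_s$ is independent of $(e_s,\lambda_s,b_s)$. Taking expectations,
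$$\sum_{s\le t}a_s\le C_1+d\,\mathbb E\sum_{s\le t}\frac{\lambda_s}{1+\lambda_s}\le C_1+d\,\mathbb E\log\det V_t\le Cl\log(nR_t).\tag{6}$$
Here we used $\det V_t=\prod_{s\le t}(1+\lambda_s)$, Jensen's inequality and $\mathbb E\operatorname{tr}V_t\le dl+tlR_t^2$.

*Step 2: removing the denominator.* For $s<t$ we have $x_s^\top V_{t-1}^{-1}x_s\le1$. Condition 2 therefore gives $\sqrt{\lambda_t}\le C_1+\|\zeta_t\|$, and so $\mathbb E(1+\lambda_t)^2\le Cl^2$. By Hölder's inequality, every event $U$ satisfies
$$\mathbb E\big[\|e_t\|\mathbf 1_U\big]\le C\sqrt{la_t}\;\mathbb P(U)^{1/4}.\tag{7}$$

*Step 3: large costs reduce the harm of an error.* Suppose $R_t\ge n$, and let
$$U=\{\|\mu_t\|\le2R_t^{3/4}\}\cup\{\|e_t\|>R_t^{1/4}\}.$$
Some coordinate of $\mu_t$ has variance at least $(R_t^2-d)/d$, so the first event has probability at most $CR_t^{-1/4}$. By (6), (7) and Markov's inequality, the second has probability at most
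$$Cl\sqrt{\log(nR_t)}\,R_t^{-1/4}\le CR_t^{-1/8}.$$
Outside $U$ we have $2\|e_t\|/\|\mu_t\|\le R_t^{-1/2}$. Lemma 1(b) and (7) give
$$\mathbb E\,r(\mu_t,w_t)\le C\sqrt{la_t}\,\big(\psi_S(R_t^{-1/2})+R_t^{-1/32}\big).$$
When $R_t<n$, the bound $C\sqrt{la_t}$ still holds.

*Step 4: summation.* Put $\tau_t=\log R_t$. Define the nonincreasing function
$$W(\tau)=\begin{cases}2,&\tau<\log n,\\ \psi_S(e^{-\tau/2})^2+e^{-\tau/16},&\tau\ge\log n.\end{cases}$$
Step 3 and Cauchy–Schwarz yield $\mathrm{Reg}_n^2\le Cln\sum_ta_tW(\tau_t)$.

By (6), the partial sums of $a_t$ are at most $Cl(\log n+\tau_t)$. Since $W(\tau_t)$ is nonincreasing in $t$ and $\tau_1=\frac12\log d$, summation by parts gives
$$\sum_{t\le n}a_tW(\tau_t)\le Cl\Big(\log n+\sum_{t=2}^n(\tau_t-\tau_{t-1})W(\tau_t)\Big)\le Cl\Big(\log n+\int_0^{\tau_n}W\Big).$$
By condition 3 and the monotonicity of $\psi_S$,
$$\int_0^{\tau_n}W\le C\log n+\int_0^{nh}\psi_S(e^{-\tau/2})^2\,d\tau\le CK_n(S,h).\qquad∎$$

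**Proof of the upper bound in Theorem 1 and of Theorem 2.** An autoregression has the form (3) with $\chi_t=x_t$ and $A$ its companion matrix. We can therefore check conditions 2 and 3 for both cases together.

Let $q$ be the lag operator. From (3),
$$\det(I-qA)\,y=\big[\det(I-qA)I_d+qH\operatorname{adj}(I-qA)G\big]\xi .$$
Both polynomials have bounded degree and bounded coefficients. Stacking $l$ lags gives condition 2. Schur triangularization gives $\|A^j\|\le C(j+1)^{p}e^{jh}$, which implies condition 3.

For an autoregression, condition 1 holds with $b_t=0$. This proves the upper bound in Theorem 1.

For Theorem 2, put $\bar A=A-GH$ and $D(q)=\det(I-q\bar A)$. Since $\chi_{t+1}=\bar A\chi_t+Gy_t$,
$$N(q)y=D(q)\xi,\qquad N(q)=D(q)I_d-qH\operatorname{adj}(I-q\bar A)G .$$
The $j$th Taylor coefficient of $1/D$ has absolute value at most $\binom{j+p-1}{p-1}\gamma^j$. Let $Q_m$ be its Taylor polynomial of degree $m$. Then
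$$Q_m(q)N(q)=I_d-\sum_{i=1}^{m+p}M_iq^i$$
with $\|M\|_F\le C$ uniformly in $m$.

The polynomial $Q_mD-1$ has terms only in degrees $m+1,\dots,m+p$, with coefficients $O(m^p\gamma^m)$. For a suitable $m=O(\log n)$, the process $b=(Q_mD-1)\xi$ therefore has $\mathbb E\|b_t\|^2\le1/n$. Condition 1 holds with $l=m+p$, and Lemma 2 applies. ∎

## C Lower Bounds for All Learners

We use a localized form of Le Cam's two-point method.

**Lemma 3.** Let $P,P'$ be the laws of $y_{1:t}$ under two autoregressions. Regard their conditional means $\mu_s,\mu'_s$ as functions of the history, and suppose
$$\sum_{s\le t}\mathbb E_P\|\mu_s-\mu_s'\|^2\le C_1 .$$
Let $Z\in\mathbb R^j$ be a linear function of $y_{1:t}$ whose covariance under $P$ has eigenvalues in $[1/3,2]$. Let $U$ be a measurable subset of the ball of radius $10$. Then
$$\int_{\{Z\in U\}}\min\{dP,dP'\}\ge c(C_1,j)\operatorname{vol}(U).$$

*Proof.* Put $D_s=\mu_s-\mu_s'$. Under $P$,
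$$\Lambda=\log\frac{dP}{dP'}=\sum_{s\le t}\Big(\xi_s^\top D_s+\tfrac12\|D_s\|^2\Big).$$
The martingale part has second moment at most $C_1$. Each $D_s$ is centered Gaussian, so $\sum_s\|D_s\|^2$ has $L^2$ norm at most $\sqrt3C_1$. Hence $\mathbb E_P\Lambda^2\le C$.

Since $\Lambda$ is quadratic in a Gaussian vector, $z\mapsto\mathbb E_P[\Lambda^2\mid Z=z]$ is a nonnegative polynomial of degree at most four. The density of $Z$ is bounded below on the ball, so this polynomial has integral at most $C$ there. By equivalence of norms on the space of such polynomials, it is at most $C$ throughout the ball. Jensen's inequality gives
$$\mathbb E_P[\min\{1,e^{-\Lambda}\}\mid Z=z]\ge\exp\big(-\mathbb E_P[|\Lambda|\mid Z=z]\big)\ge c .$$
Integrating over $U$ against the density of $Z$ proves the claim. ∎

We apply the lemma as follows. Suppose that on $\{Z\in U\}$ the two regrets in round $t+1$ sum to at least $\epsilon$, for every value of the learner's randomness. Then the two expected regrets sum to at least $c\epsilon\operatorname{vol}(U)$.

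Now fix orthonormal $v,u$ and $\eta\in(0,1/2]$, and consider system (4). Its coefficients are
$$M_1=(\rho+1-\eta)vv^\top+\eta uv^\top,\qquad M_2=-\rho(1-\eta)vv^\top-\eta\rho\,uv^\top .$$
Its nonzero roots are $\rho$ and $1-\eta$. For $1\le\rho\le1+2\eta$ we have $\|[M_1,M_2]\|\le3$, so the system lies in $\mathcal A(l,h)$ whenever $l\ge2$ and $2\eta\le h$.

For a given learner, let $\mathcal R_t(\rho)$ be its expected regret in round $t+1$. Put
$$\mathcal I=[1+\eta/2,\,1+\eta],\qquad T_t(\rho)=\rho+\eta\rho^{-t}.$$

**Lemma 4.** If $\rho\in\mathcal I$ and $\eta t\ge20$, then, with absolute constants,
$$\mathcal R_t(\rho)+\mathcal R_t(T_t(\rho))\ge c\sqrt\eta\;\psi_{v,u}(c\eta^2\rho^{-t}).$$
Moreover, on $\mathcal I$ we have $0.97\le T_t'\le1$ and $T_t(\mathcal I)\subset[1+\eta/2,1+2\eta]$.

*Proof.* Since $\rho\ge e^{\eta/3}$, we have $\eta t\rho^{-t}\le20e^{-20/3}<0.03$. The claims about $T_t$ follow.

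Let $f_s=\pi_s-(1-\eta)\pi_{s-1}$ and $g_s=\pi_s-\rho\pi_{s-1}$. Under parameter $\rho$,
$$f_s=\rho f_{s-1}+v^\top\xi_s,\qquad g_s=(1-\eta)g_{s-1}+v^\top\xi_s,\qquad\pi_{s-1}=\frac{f_s-g_s}{\rho-1+\eta}.$$
The denominator lies in $[3\eta/2,2\eta]$. Also $\mathbb Ef_s^2\le\rho^{2s}/\eta$ and $\mathbb Eg_s^2\le1/\eta$.

*The two systems are hard to distinguish.* Put $\Delta=\eta\rho^{-t}$. Replacing $\rho$ by $\rho+\Delta$ in (4), with the history held fixed, changes $\mu_{s+1}$ by
$$\Delta(f_sv-\eta\pi_{s-1}u).\tag{8}$$
The sum of the expected squared changes over $s<t$ is at most $C\Delta^2\rho^{2t}/\eta^2=C$.

Let $Z=(\sqrt\eta\,\rho^{-t}f_t,\ \sqrt\eta\,g_t)$. Its variances are
$$\frac{\eta(1-\rho^{-2t})}{\rho^2-1}\in[0.39,1],\qquad\frac{1-(1-\eta)^{2t}}{2-\eta}\in[0.49,0.67].$$
Since $\rho(1-\eta)\le1$, the covariance lies in $[0,\eta t\rho^{-t}]\subset[0,0.03]$. Lemma 3 therefore applies with $U=[8,9]\times[1,2]$.

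*They require different decisions.* On $\{Z\in U\}$,
$$3\rho^t\eta^{-3/2}\le\pi_{t-1}\le6\rho^t\eta^{-3/2}.$$
Under $\rho$, the $u$-coordinate of $\mu_{t+1}$ is $\eta g_t\in[\sqrt\eta,2\sqrt\eta]$. By (8), under $\rho+\Delta$ it is at most $2\sqrt\eta-3\sqrt\eta=-\sqrt\eta$.

The $v$-coordinate under $\rho$ is $\rho^2\pi_{t-1}+(\rho+1-\eta)g_t$. Under $\rho+\Delta$ it increases by $\Delta f_t\in[8\sqrt\eta,9\sqrt\eta]$. Both values lie in $(0,C\rho^t\eta^{-3/2}]$.

By Lemma 1(c), the two regrets of any decision sum to at least $\sqrt\eta\,\psi_{v,u}(c\eta^2\rho^{-t})$. Lemma 3 completes the proof. ∎

**Proof of the lower bounds in Theorem 1.** Let $k_0\log n\le k\le nh$. Set $\eta=k/(2n)$, and choose $v,u$ attaining $\psi_S(e^{-k})$. If $k_0$ is large enough, every $t\in[n/2,n-1]$ and $\rho\in\mathcal I$ satisfy $\eta t\ge20$ and
$$c\eta^2\rho^{-t}\ge cn^{-2}e^{-k/2}\ge e^{-k}.$$
Integrate Lemma 4 over $\mathcal I$ and change variables in the second term. This gives
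$$\int_{1+\eta/2}^{1+2\eta}\mathcal R_t(\rho)\,d\rho\ge c\eta^{3/2}\psi_S(e^{-k}).$$
Summing over $t$ shows that some $\rho$ has regret at least $cn\sqrt\eta\,\psi_S(e^{-k})$. This is the second bound in (2).

For the first bound, let $u$ be a unit vector along a diameter of $S$. Compare the first-order systems $M_1=\pm n^{-1/2}uu^\top$. The variable $Z=u^\top y_t$ has variance in $[1,2]$, and the expected squared differences of the means sum to at most $8$. The two regrets of any decision in round $t+1$ sum to $n^{-1/2}|Z|$. Lemma 3 with $U=[1,2]$, summed over $t$, gives $c\sqrt n$.

Finally, by (2) there is a constant $c$ for which $X=(\mathrm{Reg}_n^*)^2/(c^2n)$ satisfies $X\ge1$ and $\psi_S(e^{-k})^2\le X/k$ for $k_0\log n\le k\le nh$. Hence
$$K_n\le(1+k_0)\log n+X(1+\log n)\le CX\log n.\qquad∎$$

The almost-everywhere form of the next argument is in the spirit of Rissanen's converse [20].

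**Proof of Theorem 3.** Take $\eta=h/2$ and the pair $v,u$ from Lemma 1(a). For all large $t$, Lemma 4 gives
$$\mathcal R_t(\rho)+\mathcal R_t(T_t(\rho))\ge2\epsilon\quad\text{on }\mathcal I,\qquad\epsilon=cF_S\sqrt h .$$
The same inequality holds for $\bar{\mathcal R}_t=\min\{\mathcal R_t,2\epsilon\}$.

Let $E\subset\mathcal I$ be the set on which $\limsup_n\mathrm{Reg}_n/n\le\epsilon/2$. The maps $T_t$ converge to the identity in $C^1(\mathcal I)$. Approximating $E$ by finite unions of intervals shows that $|E\,\triangle\,T_t(E)|\to0$. Since the functions $\bar{\mathcal R}_t$ are uniformly bounded,
$$\int_E\bar{\mathcal R}_t\circ T_t=\int_E\bar{\mathcal R}_t+o(1).$$
It follows that $\int_E\bar{\mathcal R}_t\ge\epsilon|E|-o(1)$. Averaging over $t$ and applying the reverse Fatou lemma gives $\epsilon|E|\le\epsilon|E|/2$. Thus $|E|=0$. ∎

## D The Separation

**Proof of Theorem 4(a).** The two systems used for the $c\sqrt n$ bound in Appendix C belong to $\mathcal F(h)$, so only the upper bound remains. The argument applies to any polytope, and hence to each rotation of $S$. Write $A=aI+bf^\top$ and $\lambda=a+f^\top b$.

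*Step 1: the rough forecast.* Since $(A-aI)(A-\lambda I)=0$,
$$y_{t-1}-(a+\lambda)y_{t-2}+a\lambda y_{t-3}=\xi_{t-1}+(A-(a+\lambda)I)\xi_{t-2}.$$
The pair $(a+\lambda,-a\lambda)$ is feasible in Step 1 of the algorithm. The minimal residual therefore has norm at most $C(\|\xi_{t-1}\|+\|\xi_{t-2}\|)$. Moreover,
$$\mu_t-\tilde y_t=A(y_{t-1}-\alpha_1y_{t-2}-\alpha_2y_{t-3})-\alpha_1\xi_{t-1}-\alpha_2\xi_{t-2}.$$
Hence $\epsilon_t:=\|\mu_t-\tilde y_t\|+\|\xi_t\|\le C\sum_{i=0}^2\|\xi_{t-i}\|$. For large $C_0$, Gaussian tail bounds give
$$\mathbb E\big[\epsilon_t\mathbf 1\{\epsilon_t>B\}\big]\le1/n.\tag{9}$$

*Step 2: reduction to one expert.* Fix a pair of vertices with direction $u$, and put $m_t=u^\top\mu_t$. Define the *pair loss* of a sign $s$ as
$$|m_t|\mathbf 1\{sm_t<0\}=(|m_t|-sm_t)/2 .$$
A mistake in a round that is not close implies $\epsilon_t>B$ and $|m_t|\le\epsilon_t$. By (9), these rounds contribute at most $1$ in total expectation.

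For $N$ experts, at most $n$ rounds and rewards in an interval of length $b_0$, exponential weighting with rate $b_0^{-1}\sqrt{8\log N/n}$ has regret at most $b_0\sqrt{n\log N/2}$ [15, Theorem 2.2]. We apply this on the close rounds with $b_0=6B$.

In a close round, $|u^\top y_t|\le B+\epsilon_t$. By (9), clipping changes expected total rewards by $O(1)$. Closeness and all signs are determined before $\xi_t$ is drawn, so $u^\top y_t$ may be replaced by $m_t$ in expectation. Thus, on close rounds, the algorithm's expected pair loss exceeds that of any fixed expert by at most $C\sqrt n\log n$.

*Step 3: a good expert.* Put $\beta=u^\top b$, so that
$$m_t=a\,u^\top y_{t-1}+\beta f^\top y_{t-1}.$$
For large $C_0$, some expert satisfies
$$|\tilde a-a|\le n^{-2},\qquad\|\theta-\beta f\|\le Cn^{-3}|\beta|+n^{-2}(L+1)^{-n}.\tag{10}$$
To see this, take $\theta=0$ if $|\beta|\le n^{-2}(L+1)^{-n}$. Otherwise round $\beta f$ at the scale with $2^{j-1}<|\beta|\le2^j$. We bound this expert's loss in two cases, noting that $m_1=0$.

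Suppose first that $\|m_t\|_{L^2}\ge n$. In a close round, $|m_t|\le B+\epsilon_t$. Since $m_t$ is Gaussian, (9) gives
$$\mathbb E\big[|m_t|\mathbf 1\{\text{close}\}\big]\le2B\,\mathbb P(|m_t|\le2B)+2/n\le CB^2/n .$$

Suppose instead that $\|m_t\|_{L^2}<n$ and $t\ge2$. The variance of a fixed linear function of $y_t$ is nondecreasing in $t$. Hence
$$\|u^\top y_{t-1}\|_{L^2}\le n+1,\qquad|\beta|\,\|f^\top y_{t-1}\|_{L^2}\le2n+1 .$$
Unroll $y_s=ay_{s-1}+bf^\top y_{s-1}+\xi_s$. Using $|a|\le1$, the same monotonicity and $\|f^\top y_{t-1}\|_{L^2}\ge1$, we obtain
$$\|y_{t-1}\|_{L^2}\le Cn\|f^\top y_{t-1}\|_{L^2}.$$
Thus $|\beta|\,\|y_{t-1}\|_{L^2}\le Cn^2$. We also have $\|y_{t-1}\|_{L^2}\le Cn(L+1)^n$. Now (10) gives
$$\mathbb E\big|\tilde a\,u^\top y_{t-1}+\theta^\top y_{t-1}-m_t\big|\le C/n .$$
This also bounds the expert's expected pair loss, since a wrong sign requires an error of at least $|m_t|$.

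The expert therefore loses $O(\log n)$ in total on close rounds. The algorithm's expected total pair loss is at most $C\sqrt n\log n$.

*Step 4: the tournament.* Start at an optimal vertex. Move to the vertex that eliminated it, and continue until $w_t$ is reached. The changes in expected cost telescope to $r(\mu_t,w_t)$. Each increase is at most the corresponding pair loss, because $S$ has diameter one. Summing over all pairs proves (a). ∎

**Proof of Theorem 4(b).** In this proof, constants may depend on $S$.

*Step 1: geometry.* Choose an edge $[w^-,w^+]$ and put $u=(w^+-w^-)/\|w^+-w^-\|$. Let $N^\pm$ be the closed cone of costs minimized at $w^\pm$. The cone $N=N^+\cap N^-$ has nonempty interior in $u^\perp$. It is pointed because $S$ has interior.

The interiors of $N$ and of its dual cone in $u^\perp$ intersect. Otherwise a separating vector would belong to the dual cone and have nonpositive inner product with itself. Choose a unit vector $v$ in this intersection. Its minimizers form exactly the edge, and $v^\top y>0$ for all $y\in N\setminus\{0\}$.

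Let $O_\varphi$ rotate $v$ toward $u$ through the angle $\varphi$, fixing their orthogonal complement. We claim that, for all small $\delta>0$,
$$\text{no } y \text{ has both } w^*(y)=w^+\text{ and }w^*(O_\delta^\top y)=w^- .\tag{11}$$
The claim is clear for $y=0$. Suppose unit vectors violate it along a sequence $\delta\downarrow0$. A subsequence converges to a unit vector in $N$, so eventually $v^\top y>0$. Since $y\in N^+$, we have $u^\top y\le0$. Therefore
$$u^\top O_\delta^\top y=u^\top y\cos\delta-v^\top y\sin\delta<0,$$
which contradicts $O_\delta^\top y\in N^-$.

*Step 2: the systems.* Pair the region $O_\varphi S$ with the system
$$A_\varphi=-\tfrac12I+(e^h+\tfrac12)\,O_\varphi vv^\top O_\varphi^\top\in\mathcal F(h).$$
Write $O_\varphi^\top y_t=\pi_tv+z_tu+y_t^\perp$. Under $A_\varphi$, the coordinates are independent first-order autoregressions. The coefficient is $e^h$ for $\pi_t$ and $-1/2$ for the others.

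Let $\sigma_t^2=\mathbb E\pi_t^2$. Then $\sigma_t^2\ge t$, and $\sigma_s^2\le e^{-2h(t-s)}\sigma_t^2$ for $s\le t$. Hence $\sum_{s<t}\mathbb E\|y_s\|^2\le C\sigma_t^2/h$.

Put $\delta=\sqrt h/\sigma_t\le t^{-1/2}$. Since $\|A_{\varphi+\delta}-A_\varphi\|\le C\delta$, Lemma 3 applies to these two systems with $Z=(\pi_t/\sigma_t,z_t,y_t^\perp)$. Take the event
$$4\sigma_t\le\pi_t\le5\sigma_t,\qquad\tfrac12\sqrt h\le z_t\le\sqrt h,\qquad\|y_t^\perp\|\le1 .$$
The corresponding set $U$ has volume $c\sqrt h$.

*Step 3: one decision is wrong.* On this event, the coordinates of $y_t$ in the frame $\varphi+\delta$ satisfy
$$\pi_t'=\pi_t\cos\delta+z_t\sin\delta\ge2\sigma_t,\qquad z_t'=z_t\cos\delta-\pi_t\sin\delta\in[-5\sqrt h,-\sqrt h].$$
In their respective frames, the two conditional means for round $t+1$ are
$$e^h\pi_tv-\tfrac12z_tu-\tfrac12y_t^\perp\qquad\text{and}\qquad e^h\pi_t'v-\tfrac12z_t'u-\tfrac12y_t^\perp .$$
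Their $v$-coordinates are at least $2\sqrt t$, and their other coordinates are bounded. Thus, for $t\ge t_S$, every vertex off the edge has regret at least one under both. The vertex $w^-$ has regret at least $c\sqrt h$ under the first mean, and $w^+$ has regret at least $c\sqrt h$ under the second.

A blind forecaster outputs the same $\hat y_{t+1}$ on the same history and randomness. Increase $t_S$ so that (11) holds, and apply it to $y=O_\varphi^\top\hat y_{t+1}$. The two regrets sum to at least $c\sqrt h$. By Lemma 3, the two expected regrets sum to at least $ch$.

*Step 4: averaging.* Let $\varphi$ be uniform on the circle. Then $\varphi+\delta$ is also uniform, so the average expected regret is at least $ch$ in every round after $t_S$. Summing over rounds shows that some $\varphi$ has $\mathrm{Reg}_n\ge c_Snh$ for $n\ge n_S$.

Finally, method (1) commutes with rotations. Its regret is the same for every $\varphi$, so the bound holds at $\varphi=0$. ∎

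## E Discussion of the Limitations

The results assume linear dynamics and additive Gaussian noise. They do not cover the polynomial observers with multiplicative noise simulated in [3]. The dimension and order are fixed, and we have not optimized the dependence on them. The growth-dependent lower bound in Theorem 1 needs $l\ge2$, and we do not classify unrestricted first-order systems.

Regret is measured in absolute cost units, rather than relative to the growing cost level. The hard instances align the growing direction with a flat or nearly flat part of $S$. This alignment is structural for common trends in assignment-type problems, but we do not claim that it is typical.

Theorem 4(b) takes the worst case over the orientation and the system together. Algorithm 1 uses exact real arithmetic and $n^{O(d)}$ experts per pair of vertices, so it runs in polynomial time only in fixed dimension.
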